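# Grokking and the Price of Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a weak norm penalty can fit its training data early and generalize much later. Notsawo et al. (2025) related this delay to the step size and the regularization strength. We determine, for Gaussian features, how it depends on the regularizer, the sample size and the target. The controlling quantity is the price of memorization $M$, the least penalty at which random labels can be interpolated. For a smooth network trained together with a wide linear head, we prove that the late phase of training is the gradient flow of the regularizer plus $M$ times the root test error. In sparse recovery, this gives the exact asymptotic delay and its critical exponents at the recovery threshold. For the nuclear norm, the delay diverges only logarithmically at the threshold, and we find the sharp constant for well-conditioned targets. For an arbitrary norm, we bound the delay from both sides in terms of the same price.

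## 1. Introduction

A model trained by gradient descent can keep improving long after its training error has vanished. Power et al. (2022) named this *grokking*, and observed that the delay grows rapidly as the training set shrinks.

Notsawo et al. (2025) showed that $\ell_1$ and nuclear norm penalties induce grokking, with a delay of order $1/(\alpha\beta)$ for step size $\alpha$ and regularization strength $\beta$. Their analysis leaves the prefactor open. It proves that $O(1/(\alpha\beta\eta))$ steps suffice for precision $\eta$, and suggests heuristically that the right prefactor is the dual norm of the error at memorization. Neither expression explains why scarce data slow generalization down.

Our answer is the following: *after interpolation, the model pays for each unit of root test error with a fixed amount $M$ of penalty, spent on memorizing its residuals. By lowering the penalty, gradient descent therefore descends the test error, at a rate set by $M$.*

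With $N$ samples and $n$ features, the contributions are:

1. We identify the limiting late-phase trajectory of any smooth network with a wide linear head (Theorem 2.3).
2. We compute the $\ell_1$ grokking time for every sparse target above the recovery threshold, when $N\ll n$. Its critical exponent depends on the small coefficients of the target (Theorem 3.1 and Corollary 3.2).
3. For $d\times d$ matrices of rank $r$ and $N\sim\gamma rd$, the nuclear norm grokking time near the threshold is at most $3\bar\sigma\log\frac1{\gamma-6}+O(1)$, where $\bar\sigma$ is the harmonic mean of the singular values. Equality holds for well-conditioned targets (Theorem 3.3).
4. For every norm that favors the target $a^*$, halving the error takes time $\|a^*\|_2/M$, up to constant factors in the time and the sample size (Theorem 4.1).

Section 2 presents the mechanism, Section 3 treats sparse and low-rank targets, and Section 4 treats general norms. Related work and proofs are in the Appendix.

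Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $X\in\mathbb R^{N\times n}$ has iid $\mathcal N(0,1)$ entries. Limits are as $N\to\infty$, and all objects may depend on $N$ unless called fixed.

## 2. Learning Dynamics: What the Late Phase Minimizes

### 2.1 Motivating Example

Let $y=Xa^*$ with $a^*$ sparse, and let $b$ be a partial solution on the support of $a^*$. To the remaining coordinates, the residual $y-Xb$ looks like $N$ random labels of size $|b-a^*|$. Fitting them costs an $\ell_1$ norm of about $M|b-a^*|$, where $M^2=N/(2\log(n/N))$ (Wang et al., 2022). The vector that fits them is short in the Euclidean norm. So near $b$ there is an interpolator with penalty about $\|b\|_1+M|b-a^*|$, and this penalty contains the test error.

We now isolate the property of the norm that is being used. Let $h$ be a norm on $\mathbb R^n$ with dual unit ball $B^\circ$, and put
$$D(\lambda)=\mathbb E\operatorname{dist}(\zeta,\lambda B^\circ),\qquad \zeta\sim\mathcal N(0,I_n).$$

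**Definition 2.1.** The norm $h$ is *diffuse with width $\omega$* if, for every fixed $\varepsilon\in(0,1)$,
$$\frac{D((1+\varepsilon)\omega)^2}{N}\to0,\qquad \frac{D((1-\varepsilon)\omega)^2}{\chi N}\to\infty,\qquad\text{where }\chi=1+\frac{\omega\operatorname{Lip}(h)}{\sqrt n}.$$
Its *price of memorization* is $M=\sqrt N/\omega$.

The usual norms are diffuse whenever $N=o(n)$, as verified in Section C.1.

| $h$ | $\omega$ | $M$ |
|---|---|---|
| $\ell_1$ | $\sqrt{2\log(n/N)}$ | $\sqrt{N/(2\log(n/N))}$ |
| nuclear, $n=d^2$ | $2\sqrt d$ | $\sqrt{N/(4d)}$ |
| $\ell_2$ | $\sqrt n$ | $\sqrt{N/n}$ |

### 2.2 Theoretical Insights

Let $(u_i,y_i)_{i\le N}$ be iid samples, independent of $X$. The prediction on sample $i$ is $\phi_\theta(u_i)+\langle a,X_i\rangle$: a network plus a linear head on uninformative features. Its test error is $\mathcal E(\theta)+|a|^2$, where
$$\mathcal E(\theta)=\mathbb E\,(y-\phi_\theta(u))^2.$$

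Write $w=(\theta,a)$, let $\operatorname{res}(w)\in\mathbb R^N$ be the vector of predictions minus labels, and let $J(w)$ be its Jacobian. The regularizer is $\bar h(w)=h_0(\theta)+h(a)$, with $h_0\ge0$ convex and Lipschitz. Starting from $w^{(0)}=(\theta_0,0)$, subgradient descent on $\frac12|\operatorname{res}|^2+\beta\bar h$ reads
$$w^{(k+1)}=w^{(k)}-\alpha\big(J^\top\operatorname{res}(w^{(k)})+\beta H^{(k)}\big),\qquad H^{(k)}\in\partial\bar h(w^{(k)}).$$

Let $P_w$ be the orthogonal projection onto $\ker J(w)$. A *slow flow* is a Lipschitz curve satisfying
$$\operatorname{res}(w(t))=0,\qquad \dot w(t)\in-P_{w(t)}\,\partial\bar h(w(t))\quad\text{for a.e. }t.$$

The next lemma is a standard separation of time scales; see Boursier et al. (2025) for weight decay. It shows that one unit of slow time equals $1/(\alpha\beta)$ steps.

**Lemma 2.2.** *Fix the data, with $\operatorname{rank}X=N$. Suppose each $\theta\mapsto\phi_\theta(u_i)$ is $C^2$ with bounded first and second derivatives. Let $\alpha$ be small enough; for a linear model, $\alpha\|J\|_{\rm op}^2<2$ suffices.*

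- *For $\beta=0$, the iterates converge to an interpolator $\hat w$ with $|\hat w-w^{(0)}|\le2|\operatorname{res}(w^{(0)})|/\sigma_{\min}(X)$.*
- *For small $\beta$, $|\operatorname{res}(w^{(k)})|\le C(q^k+\beta)$, with $q<1$ and $C$ independent of $\beta$.*
- *Every sequence $\beta\to0$ has a subsequence along which $w^{(\lfloor t/\alpha\beta\rfloor)}$ converges, locally uniformly in $t>0$, to a slow flow started at $\hat w$.*

Multiplying $\bar h$ by a constant only changes the unit of time, so we state the main theorem with $M=1$.

**Theorem 2.3.** *Let $h$ be diffuse with $M=1$, and let $L,K,\delta>0$ be fixed. In the setting of Lemma 2.2, assume that $\operatorname{Lip}(h_0)\le L$, $h_0(\theta_0)\le L$, $\|\nabla_\theta^2\phi_\theta(u)\|_{\rm op}\le L$, and*
$$\|y-\phi_{\theta_0}\|_{L^4}\le L,\qquad\sup_{|v|=1}\|\langle\nabla\phi_{\theta_0},v\rangle\|_{L^4}\le L,\qquad\big\||\nabla\phi_{\theta_0}|\big\|_{L^4}=o(\sqrt N).$$
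*Let $\vartheta$ solve the deterministic equation*
$$\dot\vartheta\in-\partial h_0(\vartheta)-M\,\nabla\sqrt{\mathcal E}(\vartheta),\qquad\vartheta(0)=\theta_0,\tag{1}$$
*on an interval $[0,t_N]\subset[0,K]$ on which $\mathcal E(\vartheta)\ge\delta^2$. Then every slow flow started at $\hat w$ satisfies*
$$\sup_{t\le t_N}\big(|\theta(t)-\vartheta(t)|+|a(t)|\big)\to0\quad\text{in probability.}$$

*Proof sketch.* The head can fit any residual with a short vector, at a penalty of about $M$ times its root mean square. Conversely, the residual of $\vartheta(t)$ is independent of $X$, and gives a dual certificate that the head cannot do better. In the derivative of the squared distance between the two trajectories, these estimates cancel to first order. Grönwall's inequality finishes the argument. The full proof is in Section C.3. ∎

The network need not be convex in $\theta$, and its number of parameters is unrestricted. Only a bounded set of parameters is visited, so after a smooth cutoff the theorem covers every fixed smooth architecture on compactly supported data.

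For example, take $h_0=0$ and let $\bar\theta$ be the gradient flow of $\mathcal E$. Then (1) is a time change of $\bar\theta$, and reaches $\bar\theta(s)$ at time
$$t=\frac2M\int_0^s\sqrt{\mathcal E(\bar\theta(s'))}\,ds'.$$
A network that learns under population gradient flow therefore groks once it is given a memorizing head. Its delay is $2/M$ times the area under its root learning curve.

## 3. Sample Size and the Grokking Time

From now on the model is linear, $y=Xa^*$, the regularizer is a single norm $h$, and training starts at $0$. The slow flow is then unique. It is the gradient flow of $h$ restricted to $\{a:Xa=y\}$, started at $\hat a=X^\dagger y$. Define the *grokking time*
$$T=\inf\{t:a(t)=a^*\}.$$
In the regimes below, the error decreases strictly until $T$. Lemma 2.2 then shows that $\alpha\beta$ times the number of steps needed to reach error $\eta$ tends to $T$, as $\beta\to0$ and then $\eta\to0$.

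### 3.1 Sparse Recovery

Let $h=\|\cdot\|_1$, let $a^*$ have $s\ge1$ nonzero entries, and let $M^2=N/(2\log(n/N))$. The recovery threshold is $M^2\sim s$. Define
$$q(\tau)=\frac1{M^2}\sum_i\min\Big(\frac{|a_i^*|^2}{\tau^2},1\Big),\qquad I=\int_0^{|a^*|/M}\frac{d\tau}{1-q(\tau)}.$$

**Theorem 3.1.** *Assume $N=o(n)$ and $\liminf M^2/s>1$. Let $T_0$ be the time at which the solution of*
$$\dot e_i=-\Big(\frac{Me_i}{|e|}-1\Big)_+,\qquad e_i(0)=|a_i^*|,\tag{2}$$
*reaches $0$. Then $T/T_0\to1$ in probability, and*
$$\max\big(I,\;2I-\tfrac12\|a^*\|_\infty\big)\le T_0\le2I.$$
*Moreover $|a^*|/M\le T_0\le|a^*|/(M-\sqrt s)$, with equality on the right when the nonzero entries have equal magnitude.*

**Corollary 3.2.** *Suppose also that $M^2/s\to\gamma>1$, and that the empirical law of the nonzero $|a_i^*|$ converges in $W_2$ to a fixed law $\mu$ with $\mu([0,x])=\Theta(x^p)$ as $x\to0$, for some $p>0$. For $\gamma$ close to $1$, with high probability $T$ is within constant factors, depending only on $\mu$, of*
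$$1\quad(p<1),\qquad\log\frac1{\gamma-1}\quad(p=1),\qquad(\gamma-1)^{-(1-1/p)}\quad(p>1).$$

*Proof.* Both statements are proved in Section C.4. ∎

**Plentiful data.** When $M^2\gg s$, we get $T\sim|a^*|\sqrt{2\log(n/N)/N}$. The delay is set by the Euclidean norm of the target, and not by the $\ell_\infty$ norm that Notsawo et al. (2025) suggest. Their bound of order $1/(\alpha\beta\eta)$ is stated as an equivalence, but since $T<\infty$ the factor $1/\eta$ is not necessary.

**Scarce data.** Gaussian coefficients have $p=1$ and give a logarithmic divergence. Coefficients $\pm1$ give the simple pole $T\to1/(\sqrt\gamma-1)$.

**Below the threshold.** For $0<\gamma<1$, Theorem 2.3 still applies on bounded time intervals. By (9) below, the error in (2) then tends to $M\tau_\infty$, where $q(\tau_\infty)=1$. This is a form of the partial generalization that Varma et al. (2023) call semi-grokking.

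### 3.2 Matrix Factorization

Let $h$ be the nuclear norm on $d\times d$ matrices. Let $A^*$ have nonzero singular values $\sigma_1,\dots,\sigma_r$, and put $\bar\sigma=r/\sum_i\sigma_i^{-1}$. For $r\ll d$, the recovery threshold is $N\sim6rd$ (Amelunxen et al., 2014).

**Theorem 3.3.**

*(a) If $rd\ll N\ll d^2$, then $T/\big(2|A^*|\sqrt{d/N}\big)\to1$ in probability.*

*(b) Fix $r$ and $\sigma_1,\dots,\sigma_r$. There are $C$ and $\gamma_0>6$ such that, if $N/(rd)\to\gamma\in(6,\gamma_0)$, then with high probability*
$$T\le3\bar\sigma\log\frac1{\gamma-6}+C.$$
*If in addition $\|A^*\|_*^2\ge\frac34r|A^*|^2$, then with high probability*
$$T\ge3\bar\sigma\log\frac1{\gamma-6}-C.$$

*Proof.* The argument is given in Section C.5. ∎

The extra condition holds whenever the condition number of $A^*$ is at most $3$, and in particular in rank one.

Part (b) does not follow from Theorem 2.3, because the singular vectors have about $N/3$ degrees of freedom and adapt to the data. Instead, we show that the flow is drawn toward a single direction along which the penalty is almost flat. The nuclear norm is curved in that direction, whereas the $\ell_1$ norm is locally linear near a $\pm1$ target. This curvature replaces the pole by a logarithm.

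## 4. General Setting

For an arbitrary norm and $0<m<n-1$, let $\lambda_m$ solve $D(\lambda_m)=\sqrt m$, and set $M_m=\sqrt m/\lambda_m$. For a diffuse norm, $M_N\sim M$. Let $T_{1/2}$ be the first time at which $|a(t)-a^*|\le|a^*|/2$.

**Theorem 4.1.**

*(a) Let $h$ be any norm, $n\ge37N$, and $h(a^*)\le M_{N/4}|a^*|/10$. With high probability,*
$$\frac{|a^*|}{7M_{36N}}\le T_{1/2}\le\frac{|a^*|}{M_{N/4}}.$$

*(b) Let $h$ be diffuse and $h(a^*)=o(M|a^*|)$. For every fixed $K$,*
$$\sup_{t\le K}\frac{\big|a(t|a^*|/M)-\min(t,1)\,a^*\big|}{|a^*|}\to0\quad\text{in probability.}$$

*Proof.* This is shown in Section C.6. ∎

The hypotheses say that the target is cheaper than memorizing its labels. In that case every diffuse norm drives the model along the straight line to $a^*$ at speed $M$. For the $\ell_2$ norm, $M\to0$ and the hypotheses always fail, in agreement with the failure of weight decay reported by Notsawo et al. (2025).

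## 5. Discussion and Conclusion

The price of memorization links the regularizer to the amount of data. It determines the objective of the late phase, the speed of generalization and, in sparse recovery, the critical sample size.

The results have three main limitations. The memorizing features are Gaussian, and in Theorem 2.3 they enter linearly. The sharp statements require $N=o(n)$ and take limits in the order $\beta\to0$, then $N\to\infty$, then the approach to the threshold. Finally, the lower bound in Theorem 3.3(b) is not proved for badly conditioned targets.

# Appendix

## A. Related Works

**Grokking time.** Lyu et al. (2024), Boursier et al. (2025) and Xu et al. (2026) analyze weight decay. Gning and Dohmatob (2026) obtain sharp delays for a bilinear core with Gaussian nuisance features, under weight decay and with fewer features than samples. Their model is the closest to that of Section 2.2. Levi et al. (2024), Beck et al. (2025) and Žunkovič and Ilievski (2024) study critical behavior in solvable linear models. The idea that memorization becomes more expensive as data accumulate is due to Varma et al. (2023).

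**Minimum-norm interpolation.** Splitting an interpolator into a simple part and a harmless memorizing part is a standard idea (Bartlett et al., 2021). The cost of the second part was computed by Koehler et al. (2021) and Wang et al. (2022). Kur et al. (2026) connect this static theory to grokking through regularization paths. These works describe minimizers, whereas our results concern the training trajectory and its duration. Lemma C.1 belongs to the static theory: part (a) is a quotient property (Wojtaszczyk, 2010), proved by a Dvoretzky-type argument as in Lecué and Shang (2022).

**Convex optimization.** Oymak et al. (2018) and Ding and Wang (2023) derive upper bounds on running time from sample size and sharpness. Our comparison arguments adapt the stability theory of gradient flows (Ambrosio et al., 2008). The monotone quotient in Section C.5 is modeled on the Rayleigh quotient of homogeneous flows (Bungert and Burger, 2020).

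## B. Notations

"With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(1)$ and $O(1)$ are meant in probability. The vectors $\zeta\in\mathbb R^n$ and $\xi\in\mathbb R^N$ are independent standard Gaussians. $P_E$ is the orthogonal projection onto a subspace $E$, and $|v|_S^2=\langle v,Sv\rangle$.

## C. Proofs

### C.1 Tools

**Convex flows** (Brezis, 1973). Gradient flows of a closed convex function $F$ are unique, and the distance between two of them is nonincreasing. For a.e. $t$ and every $z$,
$$\tfrac d{dt}F(x)=-|\dot x|^2,\qquad\langle\dot x,x-z\rangle\le F(z)-F(x).\tag{3}$$
In particular, while $x\ne a^*$,
$$-\tfrac d{dt}|x-a^*|\ge\frac{F(x)-F(a^*)}{|x-a^*|}.\tag{4}$$

**Gordon's inequality** (Gordon, 1985; Thrampoulidis et al., 2015). Let $i$ range over a compact set, and let $v_i\in\mathbb R^n$ and $\psi(i,\ell)\in\mathbb R$ be continuous. For every $c$,
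$$\mathbb P\Big(\min_i\max_{|\ell|=1}\big[\langle\ell,Xv_i\rangle+\psi\big]<c\Big)\le2\,\mathbb P\Big(\min_i\max_{|\ell|=1}\big[|v_i|\langle\xi,\ell\rangle-\langle\zeta,v_i\rangle+\psi\big]\le c\Big).$$
We call the second min–max the *auxiliary value*.

**Lemma C.1.** *Let $h$ be any norm, $\lambda>0$ deterministic and $\varepsilon>0$ fixed. The following hold w.h.p.*

*(a) If $D':=D(\lambda)-(1+\varepsilon)\sqrt N>0$, every $z\in\mathbb R^N$ equals $Xa$ for some $a$ with $\lambda h(a)+D'|a|\le|z|$.*

*(b) For a deterministic subspace $\mathcal T$ of dimension $o(N)$, every $v\in\ker X$ satisfies $\lambda h(P_{\mathcal T^\perp}v)\ge\big((1-\varepsilon)\sqrt N-D(\lambda)\big)|v|$.*

*Proof.* The variable $\operatorname{dist}(\zeta,\lambda B^\circ)$ has variance at most $1$. When it is positive, it equals $\max_{|a|=1}[\langle\zeta,a\rangle-\lambda h(a)]$.

(a) Apply Gordon's inequality, for $X^\top$, to $\min_{|\ell|=1}\max_{|a|=1}[\langle\ell,Xa\rangle-\lambda h(a)]$. W.h.p. the auxiliary value is $\operatorname{dist}(\zeta,\lambda B^\circ)-|\xi|>D'$. Hence the convex set $X\{a:\lambda h(a)+D'|a|\le1\}$ has support function at least $1$ on the unit sphere, so it contains the unit ball.

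(b) The auxiliary value of $\min_{|v|=1}[|Xv|+\lambda h(P_{\mathcal T^\perp}v)]$ is at least $|\xi|-|P_{\mathcal T}\zeta|-\operatorname{dist}(\zeta,\lambda B^\circ)$. W.h.p. this exceeds $(1-\varepsilon)\sqrt N-D(\lambda)$. ∎

For a diffuse norm, choose $\varepsilon_N\to0$ so slowly that both limits in Definition 2.1 still hold. Lemma C.1 with $\lambda=(1\mp\varepsilon_N)\omega$ shows that w.h.p. every $z$ equals $Xa$ for some $a$ with
$$h(a)\le(1+o(1))\frac{|z|}\omega,\qquad|a|\le o(\chi^{-1/2})\frac{|z|}{\sqrt N},\tag{5}$$
and that
$$h(P_{\mathcal T^\perp}v)\ge(1-o(1))M|v|\qquad\text{for all }v\in\ker X.\tag{6}$$

**Lemma C.2.** *Let $F\ge0$ be closed and convex, and let $\Phi$ be convex on a subspace $E$. Let $x$ and $b$ be gradient flows of $F$ and $\Phi$. Suppose that, up to time $t$:*

*(i) for each $t'$ there is $z_{t'}$ with $|z_{t'}-b(t')|\le\eta$ and $F(z_{t'})\le\Phi(b(t'))+\varepsilon$;*

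*(ii) $\Phi(P_Ex')\le F(x')+\varepsilon$ along the flow $x'$ of $F$ started at $z_0$.*

*Then*
$$|x(t)-b(t)|\le|x(0)-b(0)|+2\eta+\Big(4\varepsilon t+2\eta\sqrt{tF(z_0)}\Big)^{1/2}.$$

*Proof.* By contraction, $|x-x'|\le|x(0)-b(0)|+\eta$. Applying (3) to both flows,
$$\tfrac12\tfrac d{dt}|x'-b|^2=\langle\dot x',x'-z_t\rangle+\langle\dot x',z_t-b\rangle+\langle\dot b,b-P_Ex'\rangle\le2\varepsilon+\eta|\dot x'|.$$
Integrate, using $\int_0^t|\dot x'|\le\sqrt{tF(z_0)}$ and $|x'(0)-b(0)|\le\eta$. ∎

**The table of Section 2.1.** The quantity $D(\lambda)^2$ is within $1$ of $\mathbb E\operatorname{dist}^2(\zeta,\lambda B^\circ)$.

- For $\ell_1$, this expectation is $n\,\mathbb E(|\zeta_1|-\lambda)_+^2$. At $\lambda=(1\pm\varepsilon)\omega$ it equals $N(n/N)^{1-(1\pm\varepsilon)^2+o(1)}$, and $\chi=1+\omega$.
- For the nuclear norm it is $\mathbb E\sum_i(\sigma_i(\zeta)-\lambda)_+^2$. This tends to $0$ at $(1+\varepsilon)\omega$, by concentration of the operator norm. It has order $d^2$ at $(1-\varepsilon)\omega$, by the quarter-circle law. Here $\chi=3$.
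- For $\ell_2$ it is $\mathbb E(|\zeta|-\lambda)_+^2$, which is $o(1)$ and $\Theta(n)$ in the two cases. Here $\chi=2$.

### C.2 Proof of Lemma 2.2

Put $\sigma=\sigma_{\min}(X)$ and $r_k=\operatorname{res}(w^{(k)})$. We have $JJ^\top\succeq\sigma^2I$, and Taylor's formula gives
$$r_{k+1}=(I-\alpha JJ^\top)r_k+O(\alpha\beta)+O(\alpha^2|r_k|^2).$$
For small $\alpha$ and $\beta$, induction yields $|r_k|\le|r_0|+1$ and $|r_{k+1}|\le(1-\alpha\sigma^2/2)|r_k|+C\alpha\beta$. This proves the second claim.

For $\beta=0$ and small $\alpha$, the descent lemma gives
$$|r_k|^2-|r_{k+1}|^2\ge\alpha|J^\top r_k|^2\ge\sigma|r_k|\,|w^{(k+1)}-w^{(k)}|.$$
So each step has length at most $2(|r_k|-|r_{k+1}|)/\sigma$, and summing proves the first claim. For a linear model the quadratic term is absent, and both claims follow from $\|I-\alpha JJ^\top\|_{\rm op}<1$ and $\hat w-w^{(0)}=-J^\dagger r_0$.

For $\beta>0$, the steps have length at most $C(q^k+\beta)$. For fixed $k$, the iterate $w^{(k)}$ tends to the unregularized one as $\beta\to0$. By Arzelà–Ascoli, the rescaled piecewise linear paths have a subsequence converging locally uniformly on $(0,\infty)$ to a Lipschitz curve $w$, with $w(0^+)=\hat w$ and $\operatorname{res}(w)=0$.

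Along a further subsequence, the bounded subgradients converge weakly to some $H(t)$. The subgradient inequality passes to the limit, so $H(t)\in\partial\bar h(w(t))$ a.e. Finally, the identity
$$P_{w^{(k)}}(w^{(k+1)}-w^{(k)})=-\alpha\beta P_{w^{(k)}}H^{(k)}$$
becomes $\dot w=P_w\dot w=-P_wH$. ∎

### C.3 Proof of Theorem 2.3

Here $\omega=\sqrt N$. Let $\phi(\theta)\in\mathbb R^N$ be the vector of network outputs. Put $\hat{\mathcal E}=|y-\phi|^2/N$, $R=\sqrt{\mathcal E}$ and $\hat R=\hat{\mathcal E}^{1/2}$. These functions and their gradients are always evaluated at $\vartheta(t)$.

**Concentration.** Since (1) is a gradient flow, $\int|\dot\vartheta|^2\le2L$, and so $|\vartheta-\theta_0|\le\sqrt{2LK}$. By the Hessian bound, the moment assumptions hold on this ball with other constants. Therefore $|\nabla R|\le C$ and, uniformly in $t$,
$$\mathbb E|\nabla\hat{\mathcal E}-\nabla\mathcal E|^2\le\frac4N\|y-\phi_\vartheta\|_{L^4}^2\,\big\||\nabla\phi_\vartheta|\big\|_{L^4}^2=o(1).$$
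Also $\hat{\mathcal E}-\mathcal E=o(1)$ at $t=0$. Integrating along $\vartheta$ with Cauchy–Schwarz, and using $\mathcal E\ge\delta^2$, we obtain
$$\sup_t|\hat R-R|=o(1),\qquad\int|\nabla\hat R-\nabla R|\,dt=o(1).\tag{7}$$

**Length of the slow flow.** Since $D\le\sqrt n$, diffuseness forces $N=o(n)$, so $\sigma_{\min}(X)\ge\sqrt n/2$ w.h.p. Lemma 2.2 gives $|\hat w-w^{(0)}|=O(\sqrt{N/n})$, and hence $\bar h(\hat w)=O(\chi)$. Since $\frac d{dt}\bar h(w)=-|\dot w|^2$,
$$\int_0^{t_N}|\dot w|\,dt=O(\sqrt\chi).\tag{8}$$
Let $\Delta=|\theta-\vartheta|^2+|a|^2$, so that $\Delta(0)=o(1)$. We work until $\Delta$ first reaches $1$.

**A cheap competitor.** The vector $y-\phi(\theta)-\phi'(\theta)(\vartheta-\theta)$ has norm at most $\sqrt N(\hat R+L\Delta/2)$. By (5), it equals $Xa'$ for some $a'$ with
$$h(a')\le\hat R+L\Delta/2+o(1),\qquad|a'|=o(\chi^{-1/2}),$$
uniformly in $t$. The point $z=(\vartheta,a')$ satisfies $z-w\in\ker J(w)$. Hence $\langle\dot w,w-z\rangle\le\bar h(z)-\bar h(w)$. From (1),
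$$\langle\dot\vartheta,\vartheta-\theta\rangle\le h_0(\theta)-h_0(\vartheta)+\langle\nabla R,\theta-\vartheta\rangle.$$
Adding the two inequalities cancels $h_0$ and gives
$$\tfrac12\dot\Delta\le h(a')-h(a)+\langle\nabla R,\theta-\vartheta\rangle+|a'||\dot w|.$$

**A dual certificate.** Let $\ell_t$ be the unit vector along $y-\phi(\vartheta(t))$. It is independent of $X$, so $X^\top\ell_t$ is standard Gaussian. Put
$$d_t=N^{-1/2}\operatorname{dist}\big(X^\top\ell_t,(1+\varepsilon_N)\omega B^\circ\big).$$
Then $\mathbb Ed_t=o(1)$ uniformly in $t$, so $\int d_t\,dt=o(1)$. Using $Xa=y-\phi(\theta)$, $|a|\le1$ and Taylor's formula at $\vartheta$,
$$(1+\varepsilon_N)h(a)+d_t\ge\frac{\langle\ell_t,Xa\rangle}{\sqrt N}\ge\hat R+\langle\nabla\hat R,\theta-\vartheta\rangle-\frac{L\Delta}2.$$

**Conclusion.** Substituting the bounds on $h(a')$ and $h(a)$,
$$\tfrac12\dot\Delta\le L\Delta+2|\nabla\hat R-\nabla R|+2d_t+o(1)+o(\chi^{-1/2})|\dot w|.$$
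By (7) and (8), all terms after the first have integral $o(1)$. Grönwall's inequality gives $\sup\Delta=o(1)$. In particular, w.h.p. $\Delta$ does not reach $1$ before $t_N$. ∎

### C.4 Proofs of Theorem 3.1 and Corollary 3.2

By symmetry, assume $a^*\ge0$. Take the coordinates on the support of $a^*$ as $\theta$, and the others as the head. Then (1) is the gradient flow of $\|\vartheta\|_1+M|\vartheta-a^*|$ from $0$.

**The limit flow.** Let $e$ solve (2), and put $\tau=|e|/M$ and $\vartheta=a^*-e\ge0$. The function $\tau$ is nonincreasing, and $e_i$ is constant while $e_i<\tau$. So once $e_i\ge\tau$ holds, it holds from then on.

Consequently, $e_i<\tau$ implies $\vartheta_i=0$, and $\min(e_i/\tau,1)$ is always a subgradient of $|\vartheta_i|$. Since $\dot\vartheta_i=e_i/\tau-\min(e_i/\tau,1)$, the curve $\vartheta$ solves (1). We also get $\min(e_i,\tau)=\min(a_i^*,\tau)$.

Put $v_i=(e_i/\tau-1)_+$, $V_1=\sum v_i$ and $V_2=\sum v_i^2$. Expanding $M^2=\sum e_i^2/\tau^2$ and differentiating $|e|^2=M^2\tau^2$ give
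$$M^2(1-q(\tau))=2V_1+V_2,\qquad-M^2\dot\tau=V_1+V_2.\tag{9}$$
Changing variables from $\tau$ to $t$ in $I$,
$$2I-T_0=\int_0^{T_0}\frac{V_2}{2V_1+V_2}\,dt.$$
The integrand lies between $0$ and $\min(1,\frac12\max_iv_i)$. Since $\max_ie_i$ decreases at rate $\max_iv_i$, we have $\int\max_iv_i\,dt=\|a^*\|_\infty$. This proves the bounds in terms of $I$, and $T_0\ge I\ge|a^*|/M$.

By (4), $|e|$ decreases at rate at least $M-\sqrt s$. By (2), this is the exact rate when the nonzero entries are equal.

**The true flow.** Rescale so that $|a^*|=1$, and divide the regularizer by $M$. The hypotheses imply $s=o(N)$, so Theorem 2.3 applies. By (6), with $\mathcal T$ the coordinate subspace of the support, there is a fixed $c>0$ such that w.h.p.
$$\frac{\|a^*+v\|_1-\|a^*\|_1}M\ge\Big(1-o(1)-\frac{\sqrt s}M\Big)|v|\ge c|v|\qquad\text{on }\ker X.$$
By (4), both flows approach $a^*$ at speed at least $c$.

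Fix $\delta\in(0,1)$, and let $t_N\le1/c$ be the time at which $|e|=\delta$. By Theorem 2.3, w.h.p. the true error at $t_N$ is at most $2\delta$. Hence $|T-T_0|\le2\delta/c$. Since $T_0\ge1$ in these units and $\delta$ is arbitrary, $T/T_0\to1$.

**The corollary.** By dominated convergence,
$$I\to\int_0^{(\int x^2d\mu/\gamma)^{1/2}}\frac{\gamma\,d\tau}{\gamma-1+\int(1-x^2/\tau^2)_+\,d\mu(x)}.$$
The inner integral lies between $\frac34\mu([0,\tau/2])$ and $\mu([0,\tau])$, so it is $\Theta(\tau^p)$. The limit is therefore of order $\int_0^1(\gamma-1+\tau^p)^{-1}d\tau$, which gives the three cases. ∎

### C.5 Proof of Theorem 3.3

By rotation invariance, take $A^*=\operatorname{diag}(\Sigma,0)$ with $\Sigma=\operatorname{diag}(\sigma_i)$. Write matrices in blocks, with $V_{11}$ of size $r\times r$. The subspace $\mathcal T=\{V:V_{22}=0\}$ has dimension $2rd-r^2$. By duality,
$$\|A^*+V\|_*-\|A^*\|_*\ge\operatorname{tr}V_{11}+\|V_{22}\|_*.\tag{10}$$

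**Part (a).** Here $\sqrt r=o(M)$ and $\dim\mathcal T=o(N)$. By (6), the right side of (10) is at least $(1-o(1))M|V|$ on $\ker X$. So (4) gives $T\le(1+o(1))|A^*|/M$. The reverse bound follows from Theorem 4.1(b), which is proved independently in Section C.6.

**Part (b): setup.** We use the norm $h=\|\cdot\|_*/\sqrt r$, which multiplies times by $\sqrt r$. Set
$$\omega=2\sqrt{rd}\,(1+d^{-1/4}),\quad Y=\frac X\omega,\quad M=\frac{\sqrt\gamma}2,\quad\kappa=M-\sqrt{3/2},\quad Q=\frac1{3\sqrt r\,\bar\sigma}.$$
Since $\kappa=\Theta(\gamma-6)$, we must compare $T$ with $Q^{-1}\log(1/\kappa)$. Below, $\kappa$ is small and fixed as $d\to\infty$, and the constants $c,C$ depend only on $\Sigma$.

Let $e=\operatorname{diag}(I_r,0)/\sqrt r$, and define
$$F(V)=h(A^*+V)-h(A^*),\qquad G(V)=\langle e,V\rangle+h(V_{22}).$$
By (10), $G\le F$. The error $V(t)=A(t)-A^*$ is the gradient flow of $F$ restricted to $\ker X$. In auxiliary values we write $W=\sqrt r\,\zeta/\omega$, viewed as a $d\times d$ matrix. W.h.p. $\|W\|_{\rm op}\le1$.

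We use two facts from random matrix theory.

**(R1)** (Benaych-Georges and Nadakuditi, 2012.) For fixed $0<\tau<2\min_i\sigma_i$, the top $r$ singular values of $W+A^*/\tau$ converge to $\sigma_i/\tau+\tau/(4\sigma_i)$. The others are at most $\|W\|_{\rm op}$, by interlacing.

**(R2)** (Marchenko–Pastur law; Bai and Silverstein, 2010.) Let $Y_{\mathcal T}$ be the restriction of $Y$ to $\mathcal T$, and $S=Y_{\mathcal T}^\top Y_{\mathcal T}$. The extreme eigenvalues of $S$ converge to $(M\pm2^{-1/2})^2$. By rotation invariance, $\langle e,(S-z)^{-1}e\rangle$ and its derivatives converge, for $z$ below the spectrum, to the Stieltjes transform $m(z)$ and its derivatives. This transform satisfies
$$z=-\frac1m+\frac{M^2}{1+m/2},\qquad m(0)=\frac1{M^2-\frac12},\qquad m'(0)=\frac{M^2}{(M^2-\frac12)^3}.$$
At $\kappa=0$, the lower edge is $2-\sqrt3>\frac14$, and $m(0)=1$, $m'(0)=\frac32$, $m(\frac14)=2$.

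The almost flat direction is
$$U=-S^{-1}e/|S^{-1}e|\in\mathcal T.$$

**Step 1: growth of $F$.** We claim that w.h.p., for all $V\in\ker X$,
$$F(V)\ge\tfrac\kappa2|V|,\qquad\text{and}\qquad F(V)\ge\tfrac Q2|V|^2-C|V|^3\ \text{ if }\kappa\le|V|\le c.\tag{11}$$
The auxiliary value of $\min_{|V|=1}[|YV|+G(V)]$ is at least $|\xi|/\omega-|e-P_{\mathcal T}W/\sqrt r|$, which tends to $\kappa$. This proves the first bound.

For the second, fix a small $\rho$ and put $\tau=\rho/\sqrt{3r/2}$. For $|V|=\rho$, add and subtract $|V|^2/(2\tau)$ and then minimize over all $V$ by singular value thresholding. This gives
$$\|A^*+V\|_*-\langle W,V\rangle\ge\langle W,A^*\rangle+\frac{|A^*|^2-\rho^2}{2\tau}-\frac\tau2\sum_i\big(\sigma_i(W+A^*/\tau)-1\big)_+^2.$$
By (R1), the right side converges to
$$\|A^*\|_*-\frac{3r\tau}4-\frac{\rho^2}{2\tau}+\frac{\tau^2}4\sum_i\sigma_i^{-1}-\frac{\tau^3}{32}\sum_i\sigma_i^{-2}.$$
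So the auxiliary value of $\min_{|V|=\rho}[|YV|+F(V)]$ is at least $\kappa\rho+\frac Q2\rho^2-C\rho^3-o(1)$. Apply this on a grid of mesh $\kappa^2$ in $[\kappa,c]$. Since $F(\lambda V)/\lambda$ is nondecreasing in $\lambda$, the bound extends between grid points with a larger $C$.

**Step 2: points near $U$.** We claim that w.h.p., for every $\rho\in[\kappa,c]$, there is $Z_\rho\in\ker X$ with
$$|Z_\rho-\rho U|\le C\rho^2,\qquad F(Z_\rho)\le\tfrac Q2\rho^2+C(\kappa\rho+\rho^3).\tag{12}$$
Using the same grid, it suffices to treat a fixed $\rho$. By (R2),
$$\langle e,U\rangle\to-\frac{(M^2-\frac12)^{1/2}}M,\qquad|YU|\to\frac{M^2-\frac12}M,$$
so the sum of these two limits is $O(\kappa)$. The component of $U$ orthogonal to $e$ has a uniformly distributed direction in $\mathcal T\cap e^\perp$. Hence $U_{11}=\langle e,U\rangle I_r/\sqrt r+o(1)$, and both $U_{21}^\top U_{21}$ and $U_{12}U_{12}^\top$ tend to $I_r/(\gamma r)$.

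Let $Z$ have $P_{\mathcal T}Z=\rho U$ and $Z_{22}=\rho^2U_{21}B^{-1}U_{12}$, where $B=\Sigma+\rho U_{11}$. Then
$$A^*+Z=\begin{pmatrix}I\\ \rho U_{21}B^{-1}\end{pmatrix}B\begin{pmatrix}I&\rho B^{-1}U_{12}\end{pmatrix}.$$
This matrix has rank $r$. Its singular values are $\sigma_i'+\rho^2/(\gamma r\sigma_i')+o(1)$, where $\sigma_i'=\sigma_i+\rho\langle e,U\rangle/\sqrt r$. Since $\gamma\ge6$,
$$F(Z)\le\rho\langle e,U\rangle+\tfrac Q2\rho^2+C\rho^3.$$
The block $Z_{22}$ is a function of $Y_{\mathcal T}$. Given $Y_{\mathcal T}$, its image under $Y$ is therefore an isotropic Gaussian vector of norm $O(\rho^2)$, asymptotically orthogonal to $YU$. Thus $|YZ|\le\rho|YU|+C\rho^3$.

By (5), there is $Z'$ with $XZ'=-XZ$, $|Z'|=o(1)$ and $h(Z')\le|YZ|+o(1)$. The matrix $Z_\rho=Z+Z'$ satisfies (12).

**Step 3: cheap directions are close to $U$.** We claim that w.h.p. every unit $V\in\ker X$ satisfies
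$$|V-U|^2\le C(G(V)+\kappa),\qquad G(V)\ge0.38-\tfrac12\langle V,U\rangle_+.\tag{13}$$
Condition on $Y_{\mathcal T}$, which fixes $U$, and apply Gordon's inequality to the remaining columns. Since $\|W_{22}\|_{\rm op}\le1$, the auxiliary counterpart of $|YV|+G(V)$ is at least
$$\bar G(v)=|v|_{\bar S}+\langle e,v\rangle,\qquad v=(P_{\mathcal T}V,|V_{22}|),$$
where $\bar S$ is the Gram matrix of $[Y_{\mathcal T},\xi/\omega]$ and vectors in $\mathcal T$ are padded with a zero. We have $|v|=1$ and $\langle v,U\rangle=\langle V,U\rangle$. So it suffices to prove (13), with strict inequalities, for $\bar G$ and unit $v$.

Fact (R2) also holds for $\bar S$. Since $\xi$ is independent of $Y_{\mathcal T}$, we have $\bar SS^{-1}e=e+o(1)$. Thus $x=-\bar S^{-1}e$ satisfies $x/|x|=U+o(1)$.

Let $\varphi$ be the angle between $v$ and $x$ in the inner product defined by $\bar S$. Since $|x|_{\bar S}^2\to m(0)<1$ and $\bar S$ is well conditioned,
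$$\bar G(v)=|v|_{\bar S}\big(1-|x|_{\bar S}\cos\varphi\big)\ge c(1-\cos\varphi)\ge c'\big|v-x/|x|\big|^2.$$
This proves the first bound, with $\kappa$ absorbing the $o(1)$ terms.

For the second, put $b=-\frac25x-e$ and $k=\langle b,(\bar S-\frac14)^{-1}b\rangle$. At $\kappa=0$, partial fractions show that the limiting spectral averages of
$$\frac1{\lambda-\frac14},\qquad\frac1{\lambda(\lambda-\frac14)},\qquad\frac1{\lambda^2(\lambda-\frac14)}$$
are $2$, $4$ and $10$. Hence, up to $O(\kappa)+o(1)$, we have $k=2-\frac45\cdot4+\frac4{25}\cdot10=\frac25$. Two applications of Cauchy–Schwarz give
$$\langle b,v\rangle\le\sqrt k\,\big(|v|_{\bar S}^2-\tfrac14\big)^{1/2}\le|v|_{\bar S}-\tfrac12\sqrt{1-k}.$$
That is, $\bar G(v)\ge\frac12\sqrt{1-k}-\frac25\langle x,v\rangle$. Since $\frac12\sqrt{3/5}>0.387$ and $\frac25\sqrt{3/2}<0.49$, the second bound holds for small $\kappa$.

**Step 4: alignment of the flow.** Along the flow, put $\rho=|V|$, $p=-\dot V$ and $\Lambda=F(V)/\rho$. Let $\psi$ be the angle between $p$ and $V$. By (3),
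$$\dot F=-|p|^2,\qquad-\dot\rho=|p|\cos\psi\ge\Lambda>0.$$
Therefore
$$\frac{d\log\Lambda}{d\log\rho}=\frac{|p|}{\Lambda\cos\psi}-1\ge\tan^2\psi.\tag{14}$$
In particular, $\Lambda$ is nonincreasing in time.

Put $\nu=1/5000$. We claim that, if $\|A^*\|_*^2\ge\frac34r|A^*|^2$, then w.h.p.
$$\Lambda\le\rho^\nu\qquad\text{whenever }\kappa\le\rho\le c.\tag{15}$$

By (5), there is an interpolator $A_0$ with $|A_0|=o(1)$ and $h(A_0)\le M|A^*|+o(1)$. The starting point $\hat A$ is an orthogonal projection of $A_0$, so $|\hat A-A_0|\le|A_0|$. Integrating (3),
$$\tfrac12|A(t)-A_0|^2+t\big(h(A(t))-h(A_0)\big)\le\tfrac12|A_0|^2.$$
At $t=|A_0|$, this gives $|A(t)|=o(1)$ and
$$\Lambda\le M-\frac{h(A^*)}{|A^*|}+o(1)\le\sqrt{3/2}-\frac{\sqrt3}2+\kappa+o(1)\le0.36.$$
By monotonicity of $\Lambda$ and (13), $\langle V/\rho,U\rangle\ge0.04$ at all later times before $T$.

For $\kappa\le\rho\le c$, apply (3) with $z=Z_{\sqrt\rho}$. By (12), $F(z)\le C\rho$ and $z-V=\sqrt\rho\,U+O(\rho)$. Hence
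$$\langle p,U\rangle\le C\sqrt\rho\,(1+|p|).$$
If $\Lambda\ge\rho^{1/4}$, then $|p|\ge\rho^{1/4}$, and so $\langle p/|p|,U\rangle\le0.02$ for $c$ small. Thus $\psi\ge0.02$, and the derivative in (14) is at least $2\nu$.

Now consider the radii $\rho'\in[\rho,\sqrt\rho]$, shrinking $c$ as needed. If $\Lambda\ge(\rho')^{1/4}$ at all of them, integrating (14) gives $\Lambda\le\rho^\nu$ at radius $\rho$. Otherwise, monotonicity gives $\Lambda\le\rho^{1/8}$ there. This proves (15).

**Step 5: the elapsed time.** Let $L$ be a large constant, chosen below. By (4) and (11), the time spent with $\rho\ge1/L$ or $0<\rho\le L\kappa$ is bounded in terms of $L$ and $\Sigma$.

In the remaining window, call a time *aligned* if $\Lambda\le\rho^\nu$. Since $-\dot\rho\ge\Lambda$, the non-aligned times have total length at most $\int_0^1\rho^{-\nu}d\rho\le2$.

At an aligned time $t$, (13) gives $|V-\rho U|\le C\rho^{1+\nu/2}$. Apply Lemma C.2 for one unit of time, with
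$$E=\mathbb RU,\qquad\Phi(b)=\tfrac Q2|b|^2,\qquad b(t')=\exp(-Qt')\,\rho U.$$
By (12), hypothesis (i) holds with $\eta=C\rho^2$ and $\varepsilon=C(\kappa\rho+\rho^3)$, and $F(z_0)\le C\rho^2$. The flow from $z_0$ stays in the ball of radius $2\rho$, because $0$ minimizes $F$ on $\ker X$. So hypothesis (ii) follows from (11), using $\Phi\le C\kappa\rho$ at points of norm below $\kappa$. We obtain
$$\big|\log\rho(t+1)-\log\rho(t)+Q\big|\le C\big(\rho(t)^{\nu/2}+\sqrt{\kappa/\rho(t)}\big).\tag{16}$$
Choose $L\ge\exp(Q)$ large enough that the right side is at most $Q/2$ throughout the window.

Cover the aligned times greedily by disjoint unit intervals, each starting at an aligned time. The radii at their starting points decrease at least geometrically, so the errors in (16) have a bounded sum. The number of intervals is therefore at most $Q^{-1}\log(1/\kappa)+C$. This proves the upper bound for every $\Sigma$.

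Under (15), every time in the window is aligned, so the intervals are adjacent. Summing (16) then shows that their number is at least $Q^{-1}\log(1/\kappa)-C$. Dividing times by $\sqrt r$ completes the proof. ∎

### C.6 Proof of Theorem 4.1

By homogeneity, assume $|a^*|=1$. Then $|y|=(1+o(1))\sqrt N$.

**Part (a), upper bound.** Lemma C.1(b), with $\lambda=\lambda_{N/4}$ and $\mathcal T=\{0\}$, gives $h(v)\ge0.9M_{N/4}|v|$ on $\ker X$. For $|v|\ge1/2$ it follows that
$$h(a^*+v)-h(a^*)\ge h(v)-2h(a^*)\ge\tfrac12M_{N/4}|v|.$$
The initial error is at most $1$, so (4) gives $T_{1/2}\le1/M_{N/4}$.

**Part (a), lower bound.** Lemma C.1(a) with $\lambda=\lambda_{36N}$ gives an interpolator $z$ with $|z|\le\frac15+o(1)$ and $h(z)\le(\frac16+o(1))M_{36N}$. Since $|\hat a-z|\le|z|$, (3) yields
$$|a(t)-z|^2\le|z|^2+2t\,h(z).$$
At $t=T_{1/2}$ we have $|a(t)|\ge\frac12$, so the left side is at least $0.09-o(1)$. Hence $T_{1/2}\ge(0.15-o(1))/M_{36N}$, and $0.15>1/7$.

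**Part (b).** Rescale so that $M=1$. Apply Lemma C.2 with $F$ equal to $h$ on the interpolators and $+\infty$ elsewhere, and with
$$E=\mathbb Ra^*,\qquad\Phi(b)=|b-a^*|,\qquad b(t)=\min(t,1)\,a^*.$$
By (5), there is an interpolator $z_0$ with $|z_0|=o(1)$ and $h(z_0)\le1+o(1)$. Since $h(a^*)=o(1)$, the interpolators $z_t=b(t)+(1-t)_+z_0$ satisfy (i) with $\eta,\varepsilon=o(1)$.

Along the flow from $z_0$ we have $h\le2$. So (6) with $\mathcal T=\{0\}$ gives
$$\Phi(P_Ea)\le|a-a^*|\le(1+o(1))\big(h(a)+h(a^*)\big)\le F(a)+o(1),$$
which is (ii). Finally $|\hat a|\le|z_0|=o(1)$, and Lemma C.2 gives the claim. ∎
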